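# Optimal Scaling Without Chaining for Compound Channels and the Broadcast Channel with a Confidential Component

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polar codes for several receivers are usually built by chaining, which multiplies the block length by at least the inverse gap to capacity. We show that this loss can be avoided for almost every finite family of discrete memoryless channels. Fix an input distribution and call a receiver *critical* if its mutual information is the smallest. Suppose that each critical receiver is strictly the weakest of the critical receivers for some distribution on input blocks. Then, for all $\pi,\rho>0$ with $\pi+2\rho<1$, there exist codes of length $N$ with rate within $N^{-\rho}$ of the smallest mutual information, average error probability at most $\exp(-N^\pi)$ at every receiver, and $N\,\mathrm{polylog}\,N$ encoding and decoding operations. This tradeoff is optimal in general, even for one receiver.

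Under the same condition on the common-message layer, we attain the Csiszár–Körner rates with the same tradeoff, leakage at most $\exp(-N^\pi)$, and no shared key. For finite families of inequivalent binary-input symmetric channels, the condition is exact among codes decoded successively, on a fixed schedule, through a fixed first-layer kernel. The best scaling exponent in this class is 2 when the condition holds and 3 when it fails.

**Index Terms:** Polar codes, compound channel, chaining, scaling exponent, strong secrecy.

## I. Introduction

A transmitter wishes to send one message to $K$ receivers. Receiver $a$ observes the output $Y_a$ of a discrete memoryless channel $W_a:\mathcal X\to\mathcal Y_a$ and knows its own channel. The largest possible rate is the compound capacity $\max_P\min_a I(P,W_a)$ [4].

The case $K=2$ is the common-message layer of the broadcast channel with confidential messages (BCC) of Csiszár and Körner [2]. Gulcu and Barg [1], and concurrently Chou and Bloch [5], attained the BCC capacity region with polar codes [3] under strong secrecy. Both schemes link many polar blocks into a chain and start from a shared secret seed. We ask whether low-complexity codes for these problems must be longer than random codes.

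A code family has *scaling exponent* $\mu$ if it reaches a gap $\gamma$ to capacity at length $\gamma^{-\mu+o(1)}$. Random codes have $\mu=2$, which is optimal for a channel of positive dispersion [23]. For one receiver, polar codes with large kernels approach this value [6], [7]. Wang and Duursma [8] obtained, for every channel and all $\pi,\rho>0$ with $\pi+2\rho<1$, gap $N^{-\rho}$ and error probability $\exp(-N^\pi)$ with complexity $O(N\log N)$. No code attains $\pi+2\rho>1$ when the dispersion is positive [8, Prop. 2]. Extensions to wiretap and broadcast channels are left for future work in [9].

With several receivers, the good indices of a polar code generally differ from one receiver to another [10]. The known remedies [11]–[14] increase the length, as we recall in Sec. III. The difficult case is a tie between the mutual informations of several receivers. Ties are common: one occurs at the optimal input whenever the compound capacity is below all the individual capacities.

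Fix an input distribution $P$, discard the letters outside its support, and put $I=\min_a I(P,W_a)$. We assume $I>0$.

**Definition I.1.** Receiver $a$ is *critical* if $I(P,W_a)=I$. A critical receiver $a$ is *redundant* if, for every $r\ge1$ and every random vector $X^r$ on $\mathcal X^r$, some critical receiver $b\ne a$ satisfies
$$I(X^r;Y_b^r)\le I(X^r;Y_a^r).$$
The family is *irredundant at $P$* if no critical receiver is redundant.

Our main result, Theorem 5, is that an irredundant family admits quasi-linear-time codes with the full tradeoff $\pi+2\rho<1$. Almost every finite family is irredundant at every $P$. For two receivers, the only excluded case is a tie in which one channel is more capable than the other in the sense of Körner and Marton [15] (Proposition 6). Theorem 7 carries the result over to the BCC.

Theorem 8 shows that the hypothesis cannot be dropped for binary-input symmetric channels under the successive decoders defined in Sec. VI. Thus a receiver that is never the strictly weakest one is exactly the kind that raises the exponent from 2 to 3.

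The new idea is to prevent the misalignment of indices from arising. After every kernel, we mix each synthetic channel with a suitable amount of fresh channel uses, split into two halves, so that all receivers again have exactly the same mutual information. No rate is lost, because both halves are eventually coded. The unpolarized part grows by a factor independent of the kernel size, and a large kernel absorbs this factor.

Several tools come from earlier work. Random kernels chosen separately at each node, and potentials of the form $\min(h,1-h)^\alpha$, are from [6]–[8]. Sampling with shared random numbers is from Honda and Yamamoto [16]. Cutting an input into two virtual inputs is rate splitting [17]. Algebraic protection across parallel polar blocks appears in [18], and secrecy by Toeplitz hashing in [19]. For LDPC ensembles, Kudekar and Urbanke [22] recently found that the cost of serving several channels, measured there by node degrees, also depends sharply on the family.

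Throughout, messages are uniform and error probabilities are averages. Complexity counts arithmetic operations on real numbers, with the code description stored in advance. We prove that the codes exist and do not claim an efficient algorithm for designing them.

## II. Preliminaries on Polar Coding

In Secs. II and IV, $q$ is a prime and logarithms are to base $q$.

### A. Hashing

Let $\varphi$ be a random map into a set of size $R$, independent of $(A,B)$, under which any two distinct points collide with probability at most $1/R$. Jensen's inequality gives
$$\mathbb E_\varphi H(\varphi(A)\mid B)\ge-\mathbb E\log\bigl(P(A|B)+1/R\bigr).\tag{1}$$

We also use the leftover hash lemma [20] in the following form. Suppose that $P(a,b)\le\lambda Q(b)$, for some distribution $Q$, outside a set of pairs of probability $\epsilon$. Then the expected total variation distance of $(\varphi(A),B)$ from $\mathrm{uniform}\times P_B$ is at most
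$$\epsilon+\tfrac12\sqrt{\lambda R}.\tag{2}$$

### B. Sources and kernels

A *source* is a tuple $\sigma=(A;B_0,\dots,B_K)$ of finite random variables, where $A\in\mathbb F_q$ and $B_0$ is a function of each $B_a$. Here $B_0$ is what the encoder knows before choosing $A$, and $B_a$ is what receiver $a$ knows. Put
$$h_a=H(A|B_a),\qquad e(\sigma)=\sum_{a=0}^K\min(h_a,1-h_a),\qquad d(\sigma)=(h_1-h_a)_{a=2}^K .$$
We call $d(\sigma)$ the *imbalance*, and call $\sigma$ *balanced* if $d(\sigma)=0$.

Take $\ell$ independent copies of $\sigma$ and a kernel $G\in GL_\ell(\mathbb F_q)$, and let $T^\ell=GA^\ell$. The $i$th synthetic source $\sigma^{(i)}$ has symbol $T_i$ and side information $(B_a^\ell,T^{i-1})$. Its entropies satisfy $\sum_i h_a^{(i)}=\ell h_a$. Define
$$\varepsilon_{a,i}=\begin{cases}1-h_a^{(i)},& i\le \ell h_a+\frac12,\\ h_a^{(i)},&\text{otherwise,}\end{cases}\qquad \varepsilon_i=\sum_{a=0}^K\varepsilon_{a,i}.$$
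Then $e(\sigma^{(i)})\le\varepsilon_i$. If $\sigma$ is balanced, the receivers have the same threshold, so
$$\sum_i d(\sigma^{(i)})=0,\qquad \|d(\sigma^{(i)})\|_1\le K\varepsilon_i.\tag{3}$$

The next lemma is a variant of the kernel estimates in [7], [8]. We prove it because we need one kernel for all observers, with control over the direction in which each index polarizes.

**Lemma 1.** Fix $q$, $K$ and $\alpha\in(0,1)$. For all sufficiently large $\ell$, every source has a kernel such that
$$\sum_{i=1}^\ell\varepsilon_i^\alpha\le \ell^{1/2+2\alpha}e(\sigma)^\alpha.\tag{4}$$

*Proof.* Choose $G$ uniformly. Fix an observer, drop its index from $h$ and $B$, and put $e=\min(h,1-h)$ and $w=\lceil\sqrt\ell\ln\ell\rceil$. Call a quantity *negligible* if it is $\ell^{-\omega(1)}$ uniformly over sources.

For every $G$ and $i$ we have $\varepsilon_{a,i}\le2\ell e$. This is trivial if $e\ge1/(2\ell)$, and otherwise follows from conservation of entropy. We claim that, with probability $1-o(1)$,
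$$\varepsilon_{a,i}\le\xi e\quad\text{whenever }|i-\ell h|>2w+1,\tag{5}$$
where $\xi$ is negligible. Given the claim, one kernel works for all observers. The left side of (4) is then at most $(K+1)[(4w+3)(2\ell)^\alpha+\ell\xi^\alpha]e(\sigma)^\alpha$, which proves the lemma.

Let $J=-\log P(A^\ell|B^\ell)$. Each of its independent nonnegative summands $J_1$ satisfies $\mathbb E q^{J_1/2}\le\sqrt q$. By Bernstein's inequality, $\Pr(|J-\ell h|>w)$ is negligible.

The first $k$ rows of $G$ annihilate a given nonzero vector with probability at most $q^{-k}$. Given $B^\ell$, at most $q^{\ell h+w}$ vectors have $J\le\ell h+w$. Hence for $k=\lceil\ell h+2w\rceil<\ell$, the pair $(B^\ell,T^k)$ determines $A^\ell$ with negligible average error. By Fano's inequality, $\mathbb E\sum_{i>k}h^{(i)}$ is negligible. For $k=\lfloor\ell h-2w\rfloor>0$, (1) gives
$$\mathbb E\sum_{i\le k}(1-h^{(i)})\le\mathbb E\log(1+q^{k-J}),$$
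which is also negligible. By Markov's inequality there is a negligible $\zeta$ such that, with probability $1-o(1)$, all indices in (5) have $\varepsilon_{a,i}\le\zeta$. This proves (5) when $e\ge\sqrt\zeta$.

For smaller $e$ we use two properties that together fail with probability $O(\ell^2q^{-w})$. The first $w$ rows annihilate no nonzero vector of weight at most two. The span of the first $\ell-w$ rows contains no vector of weight one.

Suppose $h<\sqrt\zeta$. The best guess of a single symbol errs with probability at most $h\ln q$, and $T^w$ corrects one error. The block error is therefore $O(\ell^2h^2)$, and Fano's inequality gives $\sum_{i>w}h^{(i)}=O(\ell^3h^{3/2})$.

Suppose $1-h<\sqrt\zeta$. Let $\hat p_B$ be the Fourier transform of $P(\cdot|B)$ and put $\chi=\sum_{u\ne0}\mathbb E|\hat p_B(u)|^2$. Parseval's identity and Pinsker's inequality give $\chi=O(e)$. Bounding relative entropy by $\chi^2$-divergence, and using the second property, we get
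$$\sum_{i\le\ell-w}(1-h^{(i)})\le\frac{(1+\chi)^\ell-1-\ell\chi}{\ln q}=O(\ell^2e^2).$$
In both cases (5) follows. ∎

## III. A Closer Look at Prior Work on Chaining

Suppose two receivers have good index sets $\mathcal I_1,\mathcal I_2$ of equal size in a block of length $n$. The common-message layer of [1], following [11], [13], copies the symbols in $\mathcal I_1\setminus\mathcal I_2$ of each block into $\mathcal I_2\setminus\mathcal I_1$ of the next. One receiver decodes forward and the other backward. A related device was used for strong secrecy in [24].

The ends of the chain cost $|\mathcal I_1\setminus\mathcal I_2|$ symbols, which is generally of order $n$. A gap $\gamma$ therefore requires about $1/\gamma$ blocks. Each block needs length at least of order $\gamma^{-2}$, so even ideal kernels give exponent 3. For $K$ receivers, the balanced chaining tree of Ye and Barg [14] multiplies the length by a factor of order $\gamma^{-\lceil\log_2K\rceil}$.

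A large kernel alone does not remove the problem. Lemma 1 aligns all indices outside a window of about $\sqrt\ell$ positions. Inside that window, however, the receivers can disagree by a constant amount. For fixed $\ell$ this is a constant loss of rate, so the disagreement has to be cancelled at every step of the recursion.

## IV. Polar Coding for the Compound Channel

Each noncritical receiver randomly erases some of its own outputs so that its mutual information becomes $I$. In this section $Y_a$ denotes the output after these erasures.

### A. Splitters

A *splitter* consists of $r$ channel inputs $X^r\sim P^r$ and a finite random variable $S$ generated from them. A noncritical receiver may vary its erasure probability over the $r$ positions, provided that $I(X^r;Y_a^r)=rI$.

The *first half* of the splitter is the source with symbol $S$, constant $B_0$, and $B_a=Y_a^r$. The *second half* has symbol $X^r$, with $B_0=S$ and $B_a=(S,Y_a^r)$. The *profile* is the vector $v$ with entries $v_a=I(S;Y_a^r)$. The first half has imbalance $(v_a-v_1)_{a\ge2}$. Since $I(X^r;Y_a^r|S)=rI-v_a$, the second half has the opposite imbalance.

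**Lemma 2.** Suppose the family is irredundant at $P$. There are finitely many splitters, with first-half imbalances $d_g$, and a constant $C$ such that every $f\in\mathbb R^{K-1}$ can be written as
$$f=\sum_g\lambda^gd_g,\qquad\lambda^g\ge0,\qquad\sum_g\lambda^g\le C\|f\|_1.\tag{6}$$

*Proof.* Let $\mathcal K$ be the convex cone generated by all profiles and the vectors $\pm(1,\dots,1)$. We show that its closure contains every unit vector $\mathbf e_a$. The closure is then $\mathbb R^K$, and by convexity $\mathcal K=\mathbb R^K$. Finitely many profiles therefore generate all the $\pm\mathbf e_a$ modulo constant vectors, which gives (6).

Let $b$ be noncritical. Take $r=2$ and $S=X_1$, and let receiver $b$ have mutual informations $I\pm\theta$ and $I\mp\theta$ in the two positions, for a small $\theta>0$. This gives $\pm\mathbf e_b\in\mathcal K$. We may now ignore the noncritical coordinates, and assume that at least two receivers are critical.

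Let $a$ be critical. Irredundancy gives a distribution $Q$ on some $\mathcal X^r$ under which $a$ is strictly the weakest critical receiver. Write $P^r=\lambda Q+(1-\lambda)Q'$ with $\lambda>0$. Put $S=*$ when $X^r$ is drawn from $Q$, and $S=X^r$ otherwise. Then
$$v_b=rI-\lambda I_Q(X^r;Y_b^r).$$
Hence there is a $t>0$ with $v_b<t<v_a$ for all critical $b\ne a$.

Take $m$ independent copies of this splitter. Let $S'$ be a random bin index of $S^m$, at rate $R=H(S)-t>0$. For $O$ constant or equal to any $Y_b^r$,
$$H(S'|O^m)\le m\min\{R,H(S|O)\}+O(1)$$
for every binning. By (1) and the law of large numbers, this bound is attained in expectation up to $o(m)$. One binning therefore attains it up to $o(m)$ for all these $O$ at once. The resulting splitter has profile
$$I(S';Y_b^{rm})=m(v_b-t)^++o(m).$$
Dividing by $m$ and letting $m\to\infty$ gives a positive multiple of $\mathbf e_a$ on the critical coordinates. ∎

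Fix these splitters. Choose a prime $q$ large enough that $\mathcal X$ and the alphabets of all their halves embed in $\mathbb F_q$.

### B. Balanced polarization

In a *mixture* of sources, a component is chosen with probability proportional to its weight, and its label is included in every $B_a$. The entropies of a mixture are the weighted averages of those of its components.

**Lemma 3.** There is a constant $C_0$, independent of $\ell$, with the following property. For every balanced source and every kernel, there are weights $\lambda_{ij}^g\ge0$, $i<j$, such that for each $i$ the mixture $\sigma_i$ of

- the source $\sigma^{(i)}$, with weight 1,
- first halves of splitters $g$, with weights $\lambda_{ij}^g$ for $j>i$,
- second halves of splitters $g$, with weights $\lambda_{ji}^g$ for $j<i$,

is balanced. Its total weight $\Lambda_i$ and its distance from polarization satisfy
$$\Lambda_i\le1+C_0\varepsilon_i,\qquad e(\sigma_i)\le C_0\varepsilon_i.\tag{7}$$

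*Proof.* Fix one coordinate of the vectors $d(\sigma^{(i)})$ and call its values $x_i$. They sum to zero by (3). Define that coordinate of $f_{ij}$ as
$$\frac{x_i^-x_j^+-x_i^+x_j^-}{\sum_kx_k^+},$$
or as zero if the denominator vanishes. Then
$$f_{ji}=-f_{ij},\qquad\sum_jf_{ij}=-d(\sigma^{(i)}),\qquad\sum_j\|f_{ij}\|_1=\|d(\sigma^{(i)})\|_1.$$

For $i<j$, obtain $\lambda_{ij}^g$ by applying (6) to $f_{ij}$. The first halves contribute $f_{ij}$ to the weighted imbalance at $i$, and the second halves contribute $f_{ji}$ at $j$. Thus every $\sigma_i$ is balanced, and $\Lambda_i-1\le CK\varepsilon_i$ by (3). Mixing changes each entropy by at most $\Lambda_i-1$, which gives the second bound. ∎

We now build a tree. Fix $\eta\in(0,1/2)$ and put
$$\alpha=\eta/14,\qquad\beta=\tfrac12+3\alpha,\qquad\delta=n^{-10}.$$
The kernel size $\ell$ is a large constant. Each node holds a *pool* of $m$ copies of a balanced source $\sigma$. The root holds $n$ channel inputs, with constant $B_0$ and $B_a=Y_a$. We visit the nodes depth first and emit symbols by the following rules.

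1. If $e(\sigma)\le\delta$, the node is a *polarized leaf* and emits its pool. It is an *information leaf* if $h_0\ge1-\delta$ and $h_1=\dots=h_K\le\delta$.
2. Otherwise, if $m<\ell$, the node emits its pool as *idle* symbols.
3. Otherwise, put $m'=\lfloor m/\ell\rfloor$ and $u=\sqrt m\ln n$. Form $m'$ groups of $\ell$ symbols, emit the remainder as idle, and apply the kernel of Lemma 1 to each group.
   - For each positive weight $\lambda_{ij}^g$ from Lemma 3, open $\lceil\lambda_{ij}^gm'+u\rceil$ new copies of splitter $g$ on unused channel positions.
   - Child $i$ is supplied with the $i$th output of each group. Each new splitter supplies its first half to child $i$ and its second half to child $j$.
   - The pool of child $i$ has $m_i=\lfloor\Lambda_i(m'-u)^+\rfloor$ places. Give each place an independent label drawn from the mixture weights of $\sigma_i$, and fill it with the next unused symbol of the indicated supply.
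   - Visit the children in the order $1,\dots,\ell$. On reaching a child, first emit its unused supply as idle.

The labels belong to the design of the code and will be fixed. Write $D_1,D_2,\dots$ for the emitted symbols and $N_0$ for the total number of channel uses. The emitted symbols are in bijection with the root inputs and the splitter halves, so they determine $X^{N_0}\sim P^{N_0}$. Let $\mathcal I$ be the set of indices emitted by information leaves. Let $p_{a,j}$ be the conditional distribution of $D_j$ given $D^{j-1}$ and $Y_a^{N_0}$, with no channel output when $a=0$. Let $H_{a,j}$ be the corresponding conditional entropy.

**Proposition 4.** For large $n$, the labels can be fixed so that no supply runs out and the following hold.

(a) The number of emitted symbols and $N_0$ are both $\Theta(n)$. There are at most $n^{1/2+\eta}$ leaves.

(b) $|\mathcal I|\ge N_0I-n^{1/2+\eta}$, and
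$$\sum_{j\in\mathcal I}\Bigl(1-H_{0,j}+\sum_{a\ge1}H_{a,j}\Bigr)\le n^{-8}.$$

(c) The $p_{a,j}$ can be computed successively in $O(n\log n)$ operations. Within one leaf, they do not depend on the symbols of that leaf, and the tuples $(D_j,p_{0,j},\dots,p_{K,j})$ are independent.

*Proof.* *Size.* Give each node the potential $m^\beta e(\sigma)^\alpha$. Since $\varepsilon_i\le K+1$, (7) gives $m_i\le C_1m/\ell$ with $C_1$ independent of $\ell$. By (4) and (7),
$$\sum_im_i^\beta e(\sigma_i)^\alpha\le C_1^\beta C_0^\alpha\,\ell^{-\alpha}\,m^\beta e(\sigma)^\alpha.$$
Choose $\ell$ so that the factor on the right is at most $1/2$ and $C_1/\ell\le1/2$. The depth is then $O(\log n)$, and the potentials of all nodes sum to $O(n^\beta)$. Every node other than a polarized leaf has $e(\sigma)>\delta$. Summing over these nodes,
$$\sum m^\beta=O(n^\beta\delta^{-\alpha})=O(n^{1/2+13\alpha}).\tag{8}$$

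This bounds the number of internal nodes, and hence of leaves. Each node in (8) produces $O(\sqrt m\ln n)$ idle symbols, counting the unused supplies of its children. The total number of idle symbols is therefore $o(n^{1/2+\eta})$.

By (4) and (7), an internal node opens $O(me(\sigma)^\alpha+u)$ splitters. Since $m\le n$, we have $\sum me(\sigma)^\alpha\le n^{1-\beta}\sum m^\beta e(\sigma)^\alpha=O(n)$. This proves (a).

*Conditional distributions.* Fix labels for which no supply runs out. By induction down the tree, distinct members of a pool, together with their side information, depend on disjoint sets of root inputs and splitters. They are therefore independent.

We also claim that, given $Y_a^{N_0}$ and the symbols emitted before a pool is processed, the pool has the product distribution with factors $P_\sigma(\cdot|B_a)$. This is clear at the root. Assume it at a node and consider child $i$. The symbols emitted for earlier children are in bijection with:

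- the first $i-1$ outputs of each group;
- the splitter halves supplied to those children;
- both halves of the splitters opened in their subtrees.

We are thus conditioning on separate functions of conditionally independent groups and splitters. Each group or splitter supplies at most one symbol to child $i$. Bayes' rule gives the claim for that child, and emitting its unused supply changes nothing.

Each update involves one group or one splitter and takes constant time. There are $O(n)$ symbols at each depth. This proves (c).

*Fixing the labels.* The mean demand for each supply is at least $u$ below its size, unless the pool is empty. By Hoeffding's inequality and a union bound, some supply runs out with probability $n^{-\omega(1)}$.

For the analysis only, fill any shortage with a fresh independent copy of the required component. With random labels, every pool then consists of exactly independent copies of its source. For a symbol $j$ in a polarized leaf, let $\phi_{a,j}$ be the conditional expectation of $H(P_\sigma(\cdot|B_a))$ given the labels. Its mean is the entropy $h_a$ of that leaf, and it equals $H_{a,j}$ when there is no shortage.

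A polarized leaf that is not an information leaf has $h_0-h_1\le\delta$. Let $\mathcal J$ index the symbols of such leaves. Then
$$\Psi=\sum_{j\in\mathcal I}\Bigl(1-\phi_{0,j}+\sum_{a\ge1}\phi_{a,j}\Bigr)+\sum_{j\in\mathcal J}(\phi_{0,j}-\phi_{1,j})$$
has mean $O(n\delta)$, and $|\Psi|=O(n)$ always. Hence some labeling without shortage has $\Psi=O(n^{-9})$. For this labeling every summand is nonnegative, which gives the entropy bound in (b).

Finally, the chain rule gives
$$N_0I=\sum_j(H_{0,j}-H_{1,j})\le|\mathcal I|+\#\{\text{idle symbols}\}+\Psi.$$
This completes (b). ∎

### C. The coding scheme

We use $L$ independent copies of the tree in parallel. Each emitted symbol has its own uniform random number $\omega_j\in[0,1]$, known to everyone. These numbers will be fixed at the end.

***Encoding:*** In each copy, generate the $D_j$ in order. For $j\notin\mathcal I$, sample $D_j$ from $p_{0,j}$ using $\omega_j$. For $j\in\mathcal I$, take a uniform message symbol $M_j\in\mathbb F_q$. Then use $\omega_j$ to generate $D_j$ from $M_j$ by a maximal coupling of the uniform distribution with $p_{0,j}$. The $D_j$ have exactly the joint distribution analyzed above. Send the channel inputs they determine.

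For each information leaf, collect its symbols $D_j$ from all $L$ copies into one vector, and its symbols $M_j$ into another. View both as vectors over a sufficiently large prime field of size $O(Ln)$. Compute $2L$ Reed–Solomon syndromes of each. All the syndromes together form a side message $\Sigma$, which we pad to $\Theta(Ln^{1/2+\eta}\log(Ln))$ bits.

Since $I>0$, there are two input words of constant length that every receiver distinguishes with error below any prescribed constant. Concatenate this one-bit code with a linear-time code of positive rate that corrects a constant fraction of errors [21], and use the result to send $\Sigma$.

***Decoding:*** Receiver $a$ decodes $\Sigma$ and then processes all copies together. For $j\notin\mathcal I$ it reproduces $D_j$ from $\omega_j$. At an information leaf it takes the most likely value under each $p_{a,j}$. It corrects this vector to the $D_j$ using the first set of syndromes, and then to the $M_j$ using the second.

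**Theorem 5.** Let a finite family of discrete memoryless channels be irredundant at $P$, and let $\pi,\rho>0$ satisfy $\pi+2\rho<1$. For a sequence of lengths $N\to\infty$ with bounded consecutive ratios, there exist codes of rate at least $I-N^{-\rho}$ whose error probability at every receiver is at most $\exp(-N^\pi)$. Encoding and decoding take $N\,\mathrm{polylog}\,N$ operations and use no shared randomness.

*Proof.* Choose $\nu$ with $2\rho<\nu<1-\pi$, and then $\eta$ with $\nu(1/2-\eta)>\rho$. Put $L=\lceil n^{(1-\nu)/\nu}\rceil$. The total length is
$$N=LN_0+O(Ln^{1/2+\eta}\log n)=\Theta(n^{1/\nu}).$$
By Proposition 4(b), the rate is at least $I-O(n^{-1/2+\eta}\log n)\ge I-N^{-\rho}$.

*Reliability:* Say that $j\in\mathcal I$ is a *mistake* for receiver $a$ if $D_j\ne M_j$, or if $D_j$ is not the value selected from $p_{a,j}$. Here $p_{a,j}$ is computed from the true past. By Pinsker's inequality, a mistake has probability $O(\sqrt{1-H_{0,j}}+H_{a,j})$. Proposition 4(b) and the Cauchy–Schwarz inequality give
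$$\mathbb E[\text{number of mistakes in one copy}]\le n^{-3}.\tag{9}$$

Given all the $D_j$, the $M_j$ are independent, and the law of $M_j$ depends only on $(D_j,p_{0,j})$. By Proposition 4(c), the mistakes in one leaf, taken over all copies, are therefore independent. The probability that there are at least $L$ of them is at most
$$\frac{(Ln^{-3})^L}{L!}\le(\mathrm e\,n^{-3})^L.$$

If every leaf has fewer than $L$ mistakes and $\Sigma$ is decoded correctly, induction over the leaves shows that the decoder is correct. The side message fails with probability $\exp(-\Omega(L\sqrt n))$. The sum of the $K$ error probabilities is thus at most $\exp(-L)$ for large $n$, and $L=\Theta(N^{1-\nu})$ exceeds $N^\pi$. Some fixed choice of the $\omega_j$ does at least as well.

*Complexity:* Each tree costs $O(n\log n)$ operations. Reed–Solomon syndromes can be computed and decoded in quasi-linear time [25]. ∎

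The next proposition shows how widely the theorem applies. Recall that $W_2$ is *more capable* than $W_1$ if $I(Q,W_2)\ge I(Q,W_1)$ for every input distribution $Q$.

**Proposition 6.**

1. Two channels fail to be irredundant at $P$ exactly when $I(P,W_1)=I(P,W_2)$ and one is more capable than the other on the support of $P$.
2. Fix $K$ and alphabets of size at least two. Lebesgue-almost every family is irredundant at every $P$ with $I>0$. For these families, Theorem 5 holds with $I$ equal to the compound capacity.

*Proof.* In part 1, necessity is the case $r=1$ of Definition I.1. Conversely, let $W_2$ be more capable. Let $O$ consist of outputs of either channel at the positions other than $j$. Then
$$I(X^r;O,Y_{a,j})=I(X^r;O)+I(X_j;Y_{a,j}|O).$$
Replacing $W_1$ by $W_2$ one position at a time therefore never decreases the information, and receiver 2 is redundant.

For part 2, restrict to channels with positive entries and distinct rows, which form an open set of full measure. Fix a set $\mathcal B$ of at least two receivers and a face of the input simplex of positive dimension. For $Q$ in the relative interior of this face, let $\Phi(Q,W)$ be the vector $(I(Q,W_b))_{b\in\mathcal B}$ modulo constant vectors.

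Moving $W_b$ toward a constant channel affects only coordinate $b$. By convexity, the derivative is at most $-I(Q,W_b)<0$. Thus $\Phi$ is a smooth submersion. By the parametric transversality theorem [26, Ch. 2], zero is a regular value of $\Phi(\cdot,W)$ for almost every $W$. This holds simultaneously for the finitely many faces and sets $\mathcal B$.

Now take $\mathcal B$ to be the critical set at $P$, and the face to be the support of $P$. If $|\mathcal B|=1$ there is nothing to prove. Otherwise $\Phi(P,W)=0$, so the image of $\Phi(\cdot,W)$ contains a neighborhood of zero. Each critical receiver is therefore strictly the weakest for some single-letter $Q$. ∎

## V. Polar Coding for the Broadcast Channel with Confidential Messages

From now on logarithms are binary.

### A. The model

The receivers observe $Y$ and $Z$. Both must decode a common message of rate $R_0$. The first must also decode a private message $S_1$ of rate $R_1$ and a confidential message $S_2$ of rate $R_s$. The capacity region [2], in the form used in [1], is the union over Markov chains $U\to V\to X\to(Y,Z)$ of the nonnegative triples with
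$$\begin{aligned}R_0&\le\min\{I(U;Y),I(U;Z)\},\\ R_s&\le I(V;Y|U)-I(V;Z|U),\\ R_0+R_1+R_s&\le I(V;Y|U)+\min\{I(U;Y),I(U;Z)\}.\end{aligned}$$
For a given chain it suffices to reach the corner
$$R_0=\min\{I(U;Y),I(U;Z)\},\quad R_s=I(V;Y|U)-I(V;Z|U),\quad R_1=I(V;Z|U),\tag{10}$$
because common or confidential symbols can be relabeled as private.

### B. Polar coding for the Csiszár–Körner rates

***Encoding:*** Apply Sec. IV to the channels $U\to Y$ and $U\to Z$. This encodes the common message into $U^{N'}$, where $N'=LN_0$. If $R_0=0$, generate $U^{N'}$ from the public random numbers, and require only the first receiver to decode the side message below.

Next apply the same construction with one receiver, root pool size $N_0$, and root source $(V;\,U,\,(U,Y))$. With one receiver every source is balanced, so no splitters are opened and the length is exactly $N_0$. Proposition 4 and the reliability proof hold with all distributions conditioned on the $U$-sequence. The $L$ copies encode a uniform message $M'\in\mathbb F_q^k$ into $V^{N'}$, where
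$$k\log q\ge N'I(V;Y|U)-O(Ln^{1/2+\eta}).$$

Set $M'=(S_2-\mathsf AS_1,\,S_1)$, where $S_2\in\mathbb F_q^{k_s}$ and $\mathsf A$ is a random Toeplitz matrix. Generate $X^{N'}$ from $V^{N'}$ using $P_{X|V}$ and private randomness. Send the syndromes of both layers as one side message $\Sigma$.

***Decoding:*** Both receivers decode the common layer, which also gives them $U^{N'}$. The first receiver then decodes $M'$ and recovers $S_1$ and $S_2$.

**Theorem 7.** Let $U\to V\to X\to(Y,Z)$ be finite-valued, with $I(V;Y|U)>I(V;Z|U)$. If $I(U;Y)=I(U;Z)>0$, assume that neither of $P_{Y|U},P_{Z|U}$ is more capable than the other on the support of $U$. Let $\pi,\rho>0$ satisfy $\pi+2\rho<1$.

For a sequence of lengths $N\to\infty$ with bounded consecutive ratios, there exist BCC codes whose rates are each at most $N^{-\rho}$ below (10). Both error probabilities and the leakage $I(S_2;Z^N)$ are at most $\exp(-N^\pi)$. The codes use no shared key or shared randomness, and take $N\,\mathrm{polylog}\,N$ operations.

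*Proof.* Choose $\nu,\eta,L$ as in Theorem 5. Choose $\rho'$ with $\rho<\rho'<\nu(1/2-\eta)$, and put $t=N^{1-\rho'}$. For large $N$, the side message has at most $t$ bits and $k\log q\ge N'I(V;Y|U)-t$.

*Reliability:* Proposition 6 shows that Sec. IV applies to the common layer. For every $\mathsf A$, the message $M'$ is uniform. The proof of Theorem 5 therefore bounds the error in both layers by $O(\exp(-L))$.

*Security:* Give the eavesdropper $\Sigma$, along with the variable $\Omega$ consisting of the common message and all the $\omega_j$. The sequence $U^{N'}$ is a function of $\Omega$, and $V^{N'}$ is a function of $(\Omega,M')$. The message $M'$ is independent of $\Omega$.

The triples $(U_i,V_i,Z_i)$ are exactly i.i.d. By Hoeffding's inequality, outside an event of probability $\exp(-\Omega(N^{1-2\rho'}))$,
$$\log\frac{P(Z^{N'}|V^{N'})}{P(Z^{N'}|U^{N'})}\le N'I(V;Z|U)+t.$$
Outside this event,
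$$P(m',z,\varsigma\mid\Omega)\le q^{-k}\,2^{N'I(V;Z|U)+2t}\,Q(z,\varsigma\mid\Omega),$$
where $\varsigma$ is the value of $\Sigma$, and $Q$ is the product of $P(z|U^{N'})$ and the uniform distribution on side messages.

The map $M'\mapsto S_2$ has collision probability at most $q^{-k_s}$. Indeed, a random Toeplitz matrix sends every nonzero vector to a uniform vector. Let $k_s$ be the largest integer with
$$k_s\log q\le k\log q-N'I(V;Z|U)-3t.$$
Apply (2) for each $\Omega$. The expected distance of $S_2$ from being uniform and independent of the eavesdropper's view is at most $\exp(-\Omega(N^{1-2\rho'}))+2^{-t/2}$. This is $O(\exp(-L))$ because $2\rho'<\nu$.

Fix $\mathsf A$ and the $\omega_j$ so that this distance $\epsilon$ and both error probabilities are $O(\exp(-L))$. By coupling and Fano's inequality, the leakage is at most $\epsilon k_s\log q+h_2(\epsilon)$, where $h_2$ is the binary entropy. For large $N$ this is below $\exp(-N^\pi)$.

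All three rate losses are $O(t/N)=o(N^{-\rho})$. Toeplitz multiplication takes quasi-linear time. ∎

## VI. Families with a Redundant Receiver

We now restrict to binary-input memoryless symmetric (BMS) channels with finite outputs and uniform $P$. The *bias* of an output is $\Theta=|P(0|Y)-P(1|Y)|$. Two channels are *equivalent* if their biases have the same distribution.

Fix an invertible binary $\ell\times\ell$ matrix $G$ that is *polarizing*, meaning that for some $k$ its first $k$ rows do not span a coordinate subspace.

**Definition VI.1.** A *successive ensemble built on $G$* consists of a uniform message $M$, independent public data $F$, and an encoder whose output $X^N$ is uniform on $\{0,1\}^N$. Some positions are divided into cells $c$ of size $\ell$, and $T_c=GX_c$. Every receiver recovers $M$ with error probability at most $1/N$.

In addition, each receiver has a fixed schedule of stages $t=1,\dots,\tau$. The schedule consists of counters $k_c(t)$, rising from $0$ to $\ell$ in steps of at most one, and functions $F_t$ of $F$, each determining the previous one. At stage $t$:

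1. $F_t$ is conditionally independent of $X^N$ given the inputs outside the cells and the first $\min\{k_c(t-1)+1,\ell\}$ entries of every $T_c$;
2. the first $k_c(t)$ entries of all the $T_c$ can be recovered from $F_t$ and the channel output, with error probability at most $1/N$.

Here $F$ represents the frozen values, and $F_t$ is the part of them used so far. The definition says that the outputs of each first-layer kernel are decided in order, without using constraints on later outputs. The rest of the code is arbitrary, and the receivers may use different schedules. Chained polar codes with uniformly random frozen values are of this form.

**Theorem 8.** Let $W_1,\dots,W_K$ be pairwise inequivalent BMS channels with smallest capacity $I\in(0,1)$. Consider successive ensembles built on $G$ whose cells cover a fraction of the positions bounded away from zero. Put $\Delta=NI-H(M)$, and let $\eta>0$.

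1. If the family is irredundant, $\Delta=O(N^{1/2+\eta})$ is attainable.
2. Otherwise $\Delta=\Omega(N^{2/3})$ for all such ensembles, and $\Delta=O(N^{2/3+\eta})$ is attainable.

*Proof.* Write $y_{b,j}=\mathbb E\Theta_b^{2j}$ and $c_j=1/(2j(2j-1)\ln2)$. A uniform bit observed with bias $\theta$ carries information $\sum_{j\ge1}c_j\theta^{2j}$. Biases multiply under parities of independent bits.

*Part 1.* Use one tree from Sec. IV, without syndromes, and replace the root kernel by $G$. Its binary outputs are then embedded in $\mathbb F_q$. The balancing step needs only that the imbalances sum to zero. The root therefore has a bounded number of balanced children, each with a pool of size $O(n)$, and Proposition 4 still holds. By (9), the error probability is at most $1/N$.

Take $F=(\omega_j)_{j\notin\mathcal I}$, with one stage for each child of the root. Given all emitted symbols, these $\omega_j$ are independent, and the law of $\omega_j$ depends only on $D_1,\dots,D_j$. This verifies Definition VI.1.

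*Attainability in part 2.* We first show that the splitter imbalances span $\mathbb R^{K-1}$ linearly. Suppose a vector $x$ with $\sum_bx_b=0$ is orthogonal to every profile. Its noncritical entries vanish, as in Lemma 2. Take $S$ to be the parity of $r$ inputs plus noise of bias $\theta$. Comparing powers of $\theta$ gives $\sum_bx_by_{b,j}^r=0$ for all $j$ and $r$.

For inequivalent channels, $y_{b,j}-y_{b',j}$ is a nonzero finite exponential sum in $j$ with positive bases. The critical $y_{b,j}$ are therefore distinct for large $j$. The Vandermonde determinant then gives $x=0$.

Now run $\lceil\sqrt n\rceil$ identical trees one after another. In addition to ordinary splitters, allow *reversed* ones. A reversed splitter consists of the second half of a copy whose first half was emitted in the preceding tree, followed by the first half of a new copy. Its imbalances have the opposite signs, so (6) holds.

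These two sources are independent of each other and of the other supplies, and have the prescribed conditional distributions given the past. The estimates in the proof of Proposition 4 therefore apply to each tree. The first halves needed before the first tree, and the second halves left after the last, are emitted as $O(n)$ idle symbols. The chain rule over all trees gives $\Delta=O(n^{1+\eta})$ with $N=\Theta(n^{3/2})$. By (9), the error is $O(n^{-5/2})\le1/N$. Use one stage for each child of each root.

*Lower bound in part 2.* Let $a$ be redundant, write $Z=Y_a$, and let $b$ range over the other critical receivers.

*Step 1: a linear inequality.* The vectors $(I(X^r;Y_b^r)-I(X^r;Z^r))_b$ are closed under addition and avoid the open positive orthant. By rational approximation, so does their convex cone. Separation gives a probability vector $\lambda$ such that $\sum_b\lambda_bI(X^r;Y_b^r)\le I(X^r;Z^r)$ for every block distribution.

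Apply this conditionally on any variable $U$ generated from a uniform $X^r$, and subtract from $rI$. We obtain
$$I(U;Z^r)\le\sum_b\lambda_bI(U;Y_b^r).\tag{11}$$

*Step 2: the kernel makes it strict.* Let $k$ be the first index at which the rows of $G$ cease to span a coordinate subspace. Let $E_c$ be the first $k$ entries of $T_c$. It is equivalent to $k-1$ input bits together with the parity of $u\ge2$ other bits. Hence
$$\begin{aligned}g&:=\sum_b\lambda_bI(E_c;Y_{b,c})-I(E_c;Z_c)=\sum_{b,j}\lambda_bc_j\,(y_{b,j}^u-y_{a,j}^u)\\ &>u\sum_{b,j}\lambda_bc_j\,y_{a,j}^{u-1}(y_{b,j}-y_{a,j})\ge0.\end{aligned}$$
The strict inequality follows from convexity and inequivalence. The last inequality is (11) with $r=1$ and $U=(X_1+\dots+X_u,Z_2,\dots,Z_u)$.

*Step 3: grouping the cells.* By Fano's inequality, every critical receiver, including $a$, satisfies
$$I(F;Y_b^N)=NI-I(X^N;Y_b^N|F)\le\Delta+O(1).\tag{12}$$

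Let $m=\Theta(N^{1/3})$ be the integer part of the cube root of the number of cells. Order the cells by the stage at which receiver $a$ decides $E_c$, and form $m$ consecutive groups of $m^2$ cells. Fix a group $\Gamma$, with first and last decision stages $s$ and $t$. Put $U=(E_\Gamma,F_t)$, and let "out" denote the positions outside $\Gamma$.

By (12), $I(U;Y_b^N)\le H(E_\Gamma|F_t)+\Delta+O(1)$. By Fano's inequality, $I(U;Z^N)\ge H(E_\Gamma|F_t)-O(1)$. Since outputs at different positions are independent,
$$I(U;Y_b^N)\ge I(U;Y_{b,\mathrm{out}})+m^2I(E_c;Y_{b,c}).$$
Average these bounds with $\lambda$, and apply (11) to the outside positions. This gives
$$I(U;Z_\Gamma|Z_{\mathrm{out}})\ge m^2\bigl(I(E_c;Z_c)+g\bigr)-\Delta-O(1).\tag{13}$$

*Step 4: a small perturbation.* Since $I<1$, some output word $z_0$ of a cell has probability at least a constant $\kappa>0$ under every input. Obtain $\tilde Z^N$ by replacing each $Z_c$, $c\in\Gamma$, by $z_0$ independently with probability $\kappa/m$.

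Given $X^N$, each cell's likelihood ratio has mean one and differs from one by at most $1/m$. The full likelihood ratio therefore has second moment at most $\mathrm e$. By Cauchy–Schwarz, the stage-$t$ decision has error at most $\sqrt{\mathrm e/N}$ on $\tilde Z^N$. Thus $H(E_\Gamma|\tilde Z^N,F_t)=O(N^{1/6})$, and the chain rule gives
$$I(U;Z^N|F_s)-I(U;\tilde Z^N|F_s)\le I(F_t;Z^N|F_s)+O(N^{1/6}).\tag{14}$$

Replace the cells one at a time, and put $O_c=(\tilde Z_{<c},Z_{>c},Z_{\mathrm{out}})$. Replacement by $z_0$ is a degraded form of erasure. The left side of (14) is therefore at least
$$\frac\kappa m\sum_{c\in\Gamma}I(U;Z_c|O_c,F_s)=\frac\kappa m\sum_{c\in\Gamma}\bigl[I(U,O_c;Z_c)-I(F_s,O_c;Z_c)\bigr].$$

Dropping $\tilde Z_{<c}$ and using the chain rule, the first terms sum to at least $I(U;Z_\Gamma|Z_{\mathrm{out}})$. No $E_c$ with $c\in\Gamma$ is decided before stage $s$. Condition 1 of Definition VI.1 thus gives the Markov chain $(F_s,O_c)\to E_c\to Z_c$, so each second term is at most $I(E_c;Z_c)$. Together with (13),
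$$I(F_t;Z^N|F_s)\ge\frac\kappa m(gm^2-\Delta)-O(N^{1/6}).$$

The stage intervals of successive groups overlap only at their endpoints. Summing over the $m$ groups, the left sides total at most $I(F;Z^N)\le\Delta+O(1)$. Therefore
$$(1+\kappa)\Delta\ge\kappa gm^2-O(N^{1/2}),$$
and $\Delta=\Omega(N^{2/3})$. ∎

## VII. Conclusion

We have shown that an irredundant finite family of receivers can be served in quasi-linear time with the same tradeoff among length, rate and error probability as a single receiver. This covers almost every finite compound channel. Under the corresponding condition on the common layer, it also removes the chain and the secret seed from the broadcast problem of [1].

For BMS families, a redundant receiver forces exponent 3 within the class of Definition VI.1. That bound does not cover adaptive schedules or general polynomial-time decoders, and we do not settle whether they can reach exponent 2 for every redundant family. For three or more receivers, we also do not have a single-letter characterization of irredundancy.
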